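# Summability and boundedness of optimal thicknesses for elastic sheets without upper design bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimum compliance design of a homogeneous, isotropic sheet in plane stress, with Poisson's ratio in $(-1,1/2]$ and no upper bound on the thickness. Optimal designs are a priori only measures. For one load case and $2\le q<\infty$, we prove that a load in $L^q$ forces every optimal design to lie in $L^q$ if the sheet is periodic or is a rectangle with sliding edges. For a compactly supported load in the whole plane, the design lies in $L^q_{\rm loc}$. For periodic Lipschitz loads, it is bounded. With arbitrary supports, including unilateral contact with gaps, the set where the design fails to be in $L^q$ has no compact component inside an open region that is free of supports and has loads in $L^q$. The periodic, sliding-edge and contact results with $q=2$ extend to finitely many random load cases, with constants independent of their number. The single-load proofs rest on a maximum principle for an $\varepsilon$-perturbed problem, satisfied by the thickness plus the absolute trace of the membrane force.

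## 1 Introduction

### 1.1 Motivation

Patriksson and Petersson [PaP02] ask when a topology optimization problem may be replaced by a sizing problem. For finite-dimensional models they justify several ways of raising the lower design bound from zero to a small positive value. One of their models is a finite element sheet in contact, whose design is restricted only by nonnegativity and total volume.

On a fixed mesh, the volume constraint also bounds the thickness from above. That bound is lost under refinement, so the continuum version of the question has a second half: does the optimal sheet have a thickness at all, and how large can it be?

The existence and approximation theory [Pet96, PeH98] for the variable thickness sheet of Rossow and Taylor [RoT73] imposes an upper bound. Without one, Bouchitté and Buttazzo [BoB01] obtain optimal designs as measures, which may have unbounded densities or be carried by curves. The two formulations are compared in [BoL20].

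For the scalar analogue, heat conduction, the optimal design is the transport density of Monge's problem, and the answer is known. Evans and Gangbo [EvG99] obtained bounded densities for a class of Lipschitz data. De Pascale, Evans and Pratelli [DEP04] proved $L^q$ estimates for $2\le q<\infty$. Other exponents and settings are treated in [DeP04, San09, DwS16, Dwe19].

These proofs use transport rays, or identities that require the energy to depend on the full gradient. Neither is available in elasticity. To our knowledge, no corresponding $L^q$ estimate has been proved there for any $q>1$. We prove such estimates for plane sheets.

### 1.2 Scope

The material is homogeneous and isotropic, with Poisson's ratio $-1<\nu\le1/2$. The objective is compliance. For $\nu=1/2$ this is also the $L^2$ von Mises objective of [PaP02, Section 5].

We take from [DEP04] the plan of first proving a weighted second-derivative estimate and then testing with the displacement. We also use hole filling [Wid71], with a square-root dependence on ellipticity as in [PiS72], and the Alexandrov–Bakelman–Pucci argument with paraboloids, as in [Cab97].

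The new ingredient is a pair of scalar equations hidden in the optimality system. If $h$ is the thickness and $s$ the membrane force, suitably normalized, then each of
$$h+\operatorname{tr}s,\qquad h-\operatorname{tr}s$$
satisfies its own second-order equation. Their common source term is a Jacobian, and it has the sign needed for a maximum principle for whichever quantity is larger.

### 1.3 Preview

Section 2 states the problem and constructs smooth perturbations. Section 3 derives the two equations, the maximum principle and a weighted energy estimate.

Section 4 proves the $L^q$ results for periodic sheets and sliding edges (Theorem 4.1), general supports and contact (Theorem 4.2), and the whole plane (Theorem 4.3). It ends with stochastic loads for $q=2$ (Theorem 4.4). Section 5 proves boundedness for periodic Lipschitz loads (Theorem 5.1). All these theorems concern *every* optimal design. Section 6 lists what remains open.

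## 2 The design problem and its perturbation

### 2.1 The design optimization model

We take Young's modulus to be one. For symmetric $2\times2$ matrices, put
$$E^{-1}s=(1+\nu)s-\nu(\operatorname{tr}s)I,\qquad N(s)=(s:E^{-1}s)^{1/2},\qquad N^*(e)=(e:Ee)^{1/2}.$$
The norms $N$ and $N^*$ are dual. The strain of a displacement $u$ is $e(u)=\frac12(\nabla u+\nabla u^T)$.

A design is a nonnegative measure $\mu$ of mass at most $v$. Its compliance is the least value of $\frac12\int N(\sigma)^2\,d\mu$ over stresses $\sigma$ such that $s=\sigma\mu$ balances the load $f$. By the Cauchy–Schwarz inequality, the design problem reduces to
$$(\mathcal P)\qquad Z=\min\Big\{\int N(s)\ \Big|\ -\operatorname{div}s=f\Big\},$$
where $s$ ranges over finite symmetric matrix-valued measures. For $Z>0$, the optimal designs are exactly $\mu=(v/Z)N(s)$ with $s$ optimal in $(\mathcal P)$; cf. [BoB01]. We therefore state all results in terms of $s$.

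We use two standard facts.

*Duality.* Let $X$ be compact and let $\mathcal W$ be a linear space of smooth displacements. Suppose that $s_0$ minimizes $\int N(s)$ among measures on $X$ doing the same virtual work on $\mathcal W$. The Hahn–Banach theorem gives
$$\int N(s_0)=\sup\Big\{\int e(w):ds_0\ \Big|\ w\in\mathcal W,\ N^*(e(w))\le1\text{ on }X\Big\}.\tag{1}$$

*Compactness.* On a torus or a smooth bounded domain, displacements with uniformly bounded strains are bounded in $W^{1,4}$ modulo rigid motions, by Korn's inequality. They are thus precompact in $C^0$ modulo rigid motions.

Throughout, $\mathbb T$ is a rectangular two-dimensional torus. The positive constants $c,C$ may change from line to line. Mollifiers are even, nonnegative and compactly supported.

### 2.2 ε-perturbation

For $0<\varepsilon\le1$, set
$$h=h(s)=\sqrt{\varepsilon^2+N(s)^2}.$$
This is the thickness minimizing $(N(s)^2+\varepsilon^2)/h+h$, and it satisfies $h\ge\varepsilon$.

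Let $k\ge1$, $u_1$, and the symmetric matrix fields $\Xi,s_1$ be smooth on $\mathbb T$, with $N^*(\Xi)\le1/2$. Let $V\ge0$ be smooth and convex, with $V(0)=0$, and put $F(x,s)=k(x)h(s)+V(s)$. For $\lambda\in\{0,1\}$, consider
$$e(u)+\Xi=\partial_sF(x,s),\qquad \operatorname{div}(s-s_1)=\lambda(u-u_1),\tag{2}$$
with $\int u=0$ if $\lambda=0$. The field $\Xi$ will let us test every optimal design. The weight $k$ and the $\lambda$-term will let us localize.

**Lemma 2.1 (Smooth perturbed states).** *Suppose that $\kappa I\le D_s^2F\le LI$, with $0<\kappa\le1$. Then (2) has a unique solution, which is smooth and satisfies*
$$\int F(x,s)+\lambda\int u\cdot(u-u_1)+\int\Xi:(s_1-s)\le\int F(x,s_1),\tag{3}$$
$$\|s\|_\infty\le C\kappa^{-3/4}.\tag{4}$$
*Here $C$ depends on $\nu,\mathbb T,L$ and smooth norms of $k,\Xi,s_1,u_1$, but not on $\kappa$. A Hölder norm of $s$ is bounded in terms of these quantities and $\kappa$.*

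**Proof.** System (2) is the Euler equation of the uniformly convex functional
$$\int F^*(x,e(u)+\Xi)+\tfrac\lambda2|u-u_1|^2-s_1:e(u),$$
where $F^*$ is the conjugate in $s$. This gives existence and uniqueness. Difference quotients give $u\in H^2$ and $s\in H^1$. Convexity of $F$ gives (3), and hence $\int h\le C$.

Put $f=-\operatorname{div}s$ and $\Theta=\sum_jD_s^2F(\partial_js,\partial_js)$. Second derivatives of $u$ are linear combinations of first derivatives of $e(u)$. Therefore
$$|\nabla s|\le(\Theta/\kappa)^{1/2},\qquad |\nabla^2u|\le C(1+\Theta^{1/2}),$$
$$\sum_j\partial_js:\partial_je(u)=\Theta+\nabla k\cdot\nabla h-\sum_j\partial_j\Xi:\partial_js.$$
Test $-\operatorname{div}\partial_js=\partial_jf$ with $\partial_ju$, and integrate the last two terms by parts. This gives $\int\Theta\le C+C\|\nabla u\|_2$. Since $\|\nabla u\|_2\le C\|\nabla^2u\|_2$, we obtain $\int\Theta\le C$.

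Next fix a point and test with $\chi(\partial_ju-c_j)$. Here $\chi$ is a cutoff between the balls $B_r$ and $B_{2r}$ about that point, and $c_j$ is the mean of $\partial_ju$ on the annulus. Poincaré's inequality and $\int_{B_{2r}}|\nabla s|\le Cr\kappa^{-1/2}$ give
$$\int_{B_r}\Theta\le C\kappa^{-1/2}\Big(\int_{B_{2r}\setminus B_r}\Theta+r\Big).$$
With $r_j=2^{-j}r_0$ and $\Theta_j=r_j+\int_{B_{r_j}}\Theta$, it follows that $\Theta_j\le C(1-c\sqrt\kappa)^j$. Morrey's lemma gives the Hölder bound. Schauder theory for the differentiated system gives smoothness (see [Gia83]).

Comparing means on consecutive annuli shows that, at the chosen point,
$$|s|\le C+C\kappa^{-1/2}\sum_j(\Theta_j-\Theta_{j+2})^{1/2}.$$
Apply the Cauchy–Schwarz inequality on blocks of $\lceil\kappa^{-1/2}\rceil$ terms. The $n$th block contributes at most $C\kappa^{-1/4}e^{-cn}$ to the sum, which proves (4). ∎

In particular, for $V(s)=\kappa|s|^2/2$ and all other data fixed, $\kappa\|h\|_\infty\to0$ as $\kappa\to0$.

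## 3 Structure of the equilibrium equations

In this section $s,u$ are smooth, $f=-\operatorname{div}s$, $\kappa\ge0$, and
$$e(u)+\Xi=kE^{-1}\sigma+\kappa s,\qquad \sigma=s/h.\tag{5}$$
Write
$$\theta=\varepsilon/h,\qquad \phi=|f|/h,\qquad S=\operatorname{tr}s,\qquad T=\operatorname{tr}\sigma,\qquad \sigma^D=\sigma-\tfrac12TI.$$
Then $N(\sigma)^2+\theta^2=1$, so $T^2\le2/(1-\nu)\le4$. Define
$$\mathcal G=\sum_jN(\partial_j\sigma)^2+|\nabla\theta|^2=h^{-2}\Big(\sum_jN(\partial_js)^2-|\nabla h|^2\Big).$$

### 3.1 Two scalar equations

With $\operatorname{cof}e=(\operatorname{tr}e)I-e$, put
$$K=\operatorname{cof}(E^{-1}\sigma)=TI-(1+\nu)\sigma,\qquad a_\pm=I\mp K,\qquad H_\pm=h\pm S,$$
$$P=\operatorname{div}K,\qquad Q=(1+\nu)\big(\tfrac12\nabla|\sigma^D|^2-2\sigma^D\operatorname{div}\sigma^D\big),\qquad X_\pm=Q\pm P.$$
If the first row of $\sigma^D$ is $(p,r)$, then
$$Q=2(1+\nu)(r\,\partial_2p-p\,\partial_2r,\ p\,\partial_1r-r\,\partial_1p).$$
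Thus the divergence of $Q$ contains no second derivatives:
$$J:=\operatorname{div}Q=4(1+\nu)(\partial_2p\,\partial_1r-\partial_1p\,\partial_2r).$$
We have $|P|+|Q|\le C\mathcal G^{1/2}$ and $|J|\le C\mathcal G$. Changing the signs of $s,u,\Xi$ exchanges the indices $+$ and $-$ and preserves $J$ and $\mathcal G$.

**Lemma 3.1 (Equations for $H_\pm$).** *We have*
$$hX_\pm=a_\pm\nabla H_\pm+(1+\nu)(2\sigma^D\pm I)f,\tag{6}$$
$$\operatorname{div}\big(kX_\pm\pm\kappa(\nabla S+f)\big)=kJ+O\big(|\nabla^2\Xi|+|\nabla^2k|+|\nabla k|\mathcal G^{1/2}\big).\tag{7}$$

**Proof.** Taking the divergence of $hK=SI-(1+\nu)s$ gives
$$hP=\nabla S-K\nabla h+(1+\nu)f.$$
Since $\partial_jh=E^{-1}\sigma:\partial_js$, we also have, with $s^D=h\sigma^D$,
$$\nabla h-K\nabla S=(1+\nu)\big((\sigma^D:\partial_js^D)_j+\sigma^D\nabla S\big).$$
Insert $\nabla S=-2\operatorname{div}s^D-2f$ on the right. The terms there containing $\nabla h$ cancel, because $2(\sigma^D)^2=|\sigma^D|^2I$. Hence
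$$hQ=\nabla h-K\nabla S+2(1+\nu)\sigma^Df.$$
Adding and subtracting proves (6).

Applying the compatibility relation $\operatorname{div}\operatorname{div}\operatorname{cof}e(u)=0$ to (5) gives
$$\operatorname{div}\big(kP+\kappa(\nabla S+f)\big)=\operatorname{div}\operatorname{div}\operatorname{cof}\Xi-P\cdot\nabla k-K:\nabla^2k.\tag{8}$$
Together with $\operatorname{div}(kQ)=kJ+Q\cdot\nabla k$, this proves (7). ∎

### 3.2 The sign of the Jacobian

At a given point, choose axes in which $\sigma=\operatorname{diag}(\sigma_1,\sigma_2)$. Put
$$e_1=\sigma_1-\nu\sigma_2,\qquad e_2=\sigma_2-\nu\sigma_1,\qquad d=\sigma_1-\sigma_2.$$
Then $a_\pm=\operatorname{diag}(1\mp e_2,1\mp e_1)$, and
$$2(1-e_2)=N\big(\sigma-\operatorname{diag}(0,1)\big)^2+\theta^2\ge c\big((1+d)^2+(1-T)^2\big)+\theta^2.\tag{9}$$
By symmetry, $a_\pm$ is positive definite and
$$(2\sigma^D\pm I)^2+(1\mp T)^2I\le Ca_\pm.\tag{10}$$

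**Lemma 3.2 (Pointwise inequalities).** *Put $A_\pm=h^{-2}a_\pm\nabla H_\pm\cdot\nabla H_\pm$ and $R=\phi(\mathcal G^{1/2}+\phi)$. With constants depending only on $\nu$,*
$$A_++A_-+2J=2\mathcal G+O(R),\tag{11}$$
$$2A_\pm+(1+|T|)J\ge c|T|\mathcal G-CR\qquad\text{where }\pm T\ge0,\tag{12}$$
$$h^{-1}X_\pm\cdot\nabla H_\pm=A_\pm+O(R).\tag{13}$$

**Proof.** Assume first that $f=0$ at the point. The array $\nabla s/h$ then has four free entries. Two are
$$\alpha=\partial_1s_{11}/h=-\partial_2s_{12}/h,\qquad \beta=\partial_1s_{22}/h,$$
and the other two arise by exchanging the axes. Each of $\mathcal G,J,A_\pm$ is a quadratic form in the first pair plus the corresponding form in the second. It suffices to treat the first pair. With $\gamma=\partial_1h/h=e_1\alpha+e_2\beta$, its contributions are
$$\begin{aligned}
\mathcal G'&=(\alpha+\beta)^2+2(1+\nu)\alpha(\alpha-\beta)-\gamma^2,\\
J'&=2(1+\nu)\alpha(\alpha-\beta-d\gamma),\\
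A_\pm'&=(1\mp e_2)\big(\gamma\pm(\alpha+\beta)\big)^2.
\end{aligned}$$
Identity (11) follows from $(1+\nu)d\alpha=\gamma-e_2(\alpha+\beta)$.

For (12), let $T\ge0$. The relation $N(\sigma)^2+\theta^2=1$ yields
$$1-e_2^2=\theta^2+(1-\nu^2)\sigma_1^2,\qquad 1+de_2=\theta^2+(1-\nu)T\sigma_1,$$
$$2+e_1+e_2-d(e_1-e_2)=(1-\nu)T(1+T)+2\theta^2.$$
Eliminate $\beta$ in favor of $w=(1+e_1)\alpha+(1+e_2)\beta$. Then $A_+'=(1-e_2)w^2$ and
$$(1+e_2)J'=2(1+\nu)\Big[\big((1-\nu)T(1+T)+2\theta^2\big)\alpha^2-(1+de_2)\alpha w\Big].$$
Writing $\xi=(1+T)\alpha$, we obtain
$$\begin{aligned}
\frac{1+e_2}{2}\big(2A_+'+(1+T)J'\big)
={}&(1-\nu^2)\big[(\sigma_1w)^2-T\xi\sigma_1w+T\xi^2\big]\\
&+\theta^2\Big[w^2-(1+\nu)\xi w+\frac{2(1+\nu)}{1+T}\xi^2\Big].
\end{aligned}$$
Since $T\le2$, the first bracket is at least $c((\sigma_1w)^2+T\xi^2)$. Since $(1+\nu)(1+T)\le9/2<8$, the second is uniformly positive definite. The right side is therefore at least $cT(\alpha^2+(1-e_2^2)w^2)$.

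The form $\mathcal G'$ is nonnegative, and its $\beta^2$-coefficient is $1-e_2^2$. Also $1+e_2\ge c$ by (10). Thus
$$\mathcal G'\le C\big(\alpha^2+(1-e_2^2)\beta^2\big)\le C\big(\alpha^2+(1-e_2^2)w^2\big),$$
which proves (12) when $f=0$.

In general, changing the entries $\partial_1s_{11}/h$ and $\partial_2s_{22}/h$ by $O(\phi)$ reduces us to that case. It changes $\nabla\sigma$, $\nabla\theta$ and $a_\pm^{1/2}\nabla H_\pm/h$ by $O(\phi)$. In the unloaded case all three are $O(\mathcal G^{1/2})$, the last by (11). This gives (11), (12) and $A_\pm\le C(\mathcal G+\phi^2)$. Finally, (13) follows from this bound, (6) and (10). ∎

**Corollary 3.1 (Maximum principle).** *Suppose that (5) holds near the closure of a bounded open set $D$, with $k=1$, $\kappa=0$, $\Xi=0$ and $f=0$. Then $h+|\operatorname{tr}s|$ attains its maximum over $\overline D$ on $\partial D$.*

**Proof.** Let $L_\pm=\operatorname{div}(h^{-1}a_\pm\nabla\,\cdot\,)$. By (6), (7) and (12), $L_\pm H_\pm^3\ge0$ where $\pm T\ge0$. Choose $n$ with $L_\pm e^{nx_1}>0$ on $\overline D$. For $\delta>0$, an interior maximum of $(h+|S|)^3+\delta e^{nx_1}$ would be a maximum of $H_\pm^3+\delta e^{nx_1}$ at a point with $\pm T\ge0$. This is impossible. Let $\delta\to0$. ∎

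### 3.3 A weighted energy estimate

**Theorem 3.1 (Energy estimate).** *Let (5) hold on $\mathbb T$, let $2\le q<\infty$, and put $m=|\nabla^2\Xi|+|\nabla^2k|+|\nabla k|^2$. There are $c_0,C>0$, depending only on $\nu$ and $q$, such that $\kappa h\le c_0$ implies*
$$\int\zeta^2h^q\mathcal G\le C\int h^q\big(k\zeta^2\phi^2+k|\nabla\zeta|^2+\zeta^2m\big)\tag{14}$$
*for every smooth $\zeta$. Moreover, with*
$$Y=\int\big(kh^{q-2}|f|^2+h^qm\big),$$
*every displacement $w\in H^1(\mathbb T)$ satisfies*
$$\int h^q\,\sigma:e(w)\le CY^{1/2}\Big(\int h^q|w|^2\Big)^{1/2}.\tag{15}$$

**Proof.** Put $t_\pm=\max\{1\pm T,0\}$. Test (7) with $\zeta^2\max\{H_\pm,0\}^q=\zeta^2h^qt_\pm^q$, and add the two equations. By (13), the principal integrand is $k\zeta^2h^q(\Sigma+O(R))$, where
$$\Sigma=\sum_\pm\big(qt_\pm^{q-1}A_\pm+t_\pm^qJ\big).$$
Suppose $T\ge0$; the other case is symmetric. Then $t_-\le1$, and $t_+\le2$ whenever $t_->0$. Since $q\ge2$, comparison of the coefficients of $A_\pm$ gives
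$$\Sigma\ge t_-^q(A_++A_-+2J)+\frac{t_+^q-t_-^q}{t_+}\big(2A_++(1+T)J\big).$$
Apply (11) and (12). The resulting coefficient of $\mathcal G$ is continuous and positive for $0\le T\le2$. Hence $\Sigma\ge c\mathcal G-CR$.

For the term containing $\kappa$, note that $(t_+^{q-1}-t_-^{q-1})/T$ is bounded and nonnegative, and that $T\nabla h=\nabla S-h\nabla T$. It follows that
$$\nabla\big(\zeta^2h^q(t_+^q-t_-^q)\big)=\zeta h^{q-1}(b\,\zeta\nabla S+hB),$$
with $1\le b\le C$ and $|B|\le C(|\zeta|\mathcal G^{1/2}+|\nabla\zeta|)$. After completing the square, its product with $\kappa(\nabla S+f)$ is at least
$$-C\kappa h^{q+1}\big(\zeta^2\mathcal G+\zeta^2\phi^2+|\nabla\zeta|^2\big).$$
The first part is absorbed if $c_0$ is small. The remaining terms are $O(kh^q\mathcal G^{1/2}|\zeta\nabla\zeta|)$ and those coming from the remainder in (7). Young's inequality proves (14).

Finally,
$$\operatorname{div}(h^q\sigma)=-qh^{q-1}f-(q-1)h^q\operatorname{div}\sigma.$$
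Integration by parts and (14) with $\zeta=1$ give (15). ∎

We will combine (15) with the following consequence of (5):
$$\sigma:e(u)\ge k(1-\theta^2)-C|\Xi|.\tag{16}$$

## 4 Summability of optimal designs

Throughout this section, $2\le q<\infty$.

### 4.1 Passing to the limit

**Lemma 4.1 (Estimate from an optimality certificate).** *Let $s_0$ be a measure on $\mathbb T$ with $f_0=-\operatorname{div}s_0\in L^q$. Let $\omega$ be the square of a smooth nonnegative function that vanishes on $\operatorname{supp}s_0$. Suppose that $u_0\in W^{1,4}(\mathbb T)$ satisfies*
$$N^*(e(u_0))\le1+\omega,\qquad \int f_0\cdot u_0=\int N(s_0).$$
*Then $s_0\in L^q$ and $\|s_0\|_q\le C(\nu,q)\|u_0\|_\infty\|f_0\|_q$.*

**Proof.** Fix a smooth symmetric field $\Xi_0$. Consider (2) with
$$\lambda=1,\qquad k=1+2\omega,\qquad \Xi=\eta\Xi_0,\qquad V(s)=\kappa|s|^2/2,$$
along a sequence $\eta\downarrow0$. Let $s_1,u_1,f_1$ be mollifications of $s_0,u_0,f_0$, with radius tending to zero. For each $\eta$, choose first the radius, then $\varepsilon\le\eta$, and then $\kappa$, so small that
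$$\|u_1-u_0\|_\infty\le\eta,\qquad \int F(x,s_1)-\int f_1\cdot u_0\le\eta^2,\qquad \kappa h\le\eta.$$
The last requirement can be met by (4). By (3), $\int|s|$ stays bounded.

The equilibrium equation gives
$$\lambda\int u_0\cdot(u-u_1)=\int e(u_0):(s_1-s)\ge\int f_1\cdot u_0-\int F(x,s).$$
Combining this with (3), we get
$$\lambda\int(u-u_0)\cdot(u-u_1)+\eta\int\Xi_0:(s_1-s)\le\eta^2.$$
The first integrand equals $|u-\frac12(u_0+u_1)|^2-\frac14|u_1-u_0|^2$. Hence
$$\int\Xi_0:ds_0\le\liminf\int\Xi_0:s,\tag{17}$$
and $u\to u_0$ in $L^2$. Since $e(u)$ is uniformly bounded, $u\to u_0$ uniformly. Therefore $f=f_1-(u-u_1)\to f_0$ in $L^q$.

Put $\mathcal I=\int h^q$. We claim that
$$\liminf\mathcal I^{1/q}\le C\|u_0\|_\infty\|f_0\|_q.\tag{18}$$
We may assume that $\mathcal I$ stays away from zero. Then $\int h^q\theta^2=o(\mathcal I)$ and $Y=O(\mathcal I)$.

By (16), $\sigma:e(u-u_0)\ge\omega-k\theta^2-o(1)$. Taking $w=u-u_0$ in (15) therefore gives $\int h^q\omega=o(\mathcal I)$. The continuous function $|\nabla^2k|+|\nabla k|^2$ vanishes where $\omega$ does, so it is at most $\delta+C_\delta\omega$ for every $\delta>0$. Thus $\int h^qm=o(\mathcal I)$. Since $k=1$ on $\operatorname{supp}f_0$,
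$$Y\le\|f_0\|_q^2\,\mathcal I^{1-2/q}+o(\mathcal I).$$
Now (15) with $w=u$, together with (16), gives
$$\mathcal I\le C\|u_0\|_\infty\|f_0\|_q\,\mathcal I^{1-1/q}+o(\mathcal I),$$
which proves (18).

By (17) and (18),
$$\int\Xi_0:ds_0\le C\|u_0\|_\infty\|f_0\|_q\|\Xi_0\|_{q/(q-1)}$$
for every smooth $\Xi_0$. The lemma follows by duality. ∎

### 4.2 Periodic sheets and sliding edges

A rectangle has *sliding edges* if its admissible displacements are those with zero normal component on the boundary. In that case $(\mathcal P)$ is posed for measures on the closed rectangle, with equilibrium understood as virtual work.

**Theorem 4.1 (Global summability).** *Let the design region be $\mathbb T$ or a rectangle with sliding edges, and let $f\in L^q$. Then every solution of $(\mathcal P)$ lies in $L^q$, and*
$$\|s\|_q\le C\|f\|_q,$$
*where $C$ depends only on $\nu$, $q$ and the region.*

**Proof.** On $\mathbb T$, (1) and compactness give a certificate $u_0$ with $\omega=0$ and $\|u_0\|_\infty\le C$. Apply Lemma 4.1.

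For the rectangle, add the four reflected copies of $s$ on the torus with doubled sides. The sum $\tilde s$ balances the reflected load, and $N(\tilde s)$ is at most the sum of the four copies of $N(s)$. Admissible displacements reflect to periodic Lipschitz fields with the same strain bound. By (1), the periodic optimal value is therefore at least $4Z$.

It follows that $\tilde s$ is optimal and that $N(\tilde s)$ equals the sum of the four copies of $N(s)$. The periodic estimate applies. ∎

### 4.3 Sheets in contact

Call $s$ *locally optimal* in an open set $\Omega\subset\mathbb R^2$ if
$$\int_XN(s)\le\int_XN(s+s')$$
for every compact $X\subset\Omega$ and every divergence-free symmetric measure $s'$ supported in $X$.

This covers unilateral supports with gaps. There the extended compliance, as in [PaP02], is the elastic energy plus a term depending only on the reactions. Adding $s'$ leaves the reactions unchanged. Thus the force field of an optimal design is locally optimal in the interior of the design region, away from the supports.

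**Theorem 4.2 (No isolated concentrations).** *Let $s$ be locally optimal in $\Omega$, with $f=-\operatorname{div}s\in L^q_{\rm loc}(\Omega)$.*

*(a) Let $D$ be a smooth bounded open set with $\overline D\subset\Omega$, and let $\chi\in C_c^\infty(D)$ satisfy $0\le\chi\le1$. If $s\nabla\chi\in L^q$, then $\chi s\in L^q$ and*
$$\|\chi s\|_q\le C(\nu,q,D)\big(\|\chi f\|_q+\|s\nabla\chi\|_q\big).$$

*(b) The set $\mathcal S_q$ of points of $\Omega$ having no neighborhood in which $s\in L^q$ has no compact connected component.*

**Proof.** (a) Put $s_0=\chi s$ and $f_0=\chi f-s\nabla\chi$. For divergence-free $s'$ supported in $\overline D$,
$$\int_{\overline D}N(s)\le\int N(s_0+s')+\int_{\overline D}(1-\chi)N(s).$$
So $s_0$ is optimal on $\overline D$ for the load $f_0$. This load is balanced on each component of $D$. By (1) and compactness, there is $w\in W^{1,4}(D)$ with
$$N^*(e(w))\le1,\qquad \|w\|_\infty\le C,\qquad \int f_0\cdot w=\int N(s_0).$$
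Multiply $w$ by a cutoff in $D$ that equals one near $\operatorname{supp}\chi$, and regard the result as a field $u_0$ on a large torus. Its strain is bounded, and has norm at most one near $\operatorname{supp}\chi$. A function $\omega$ as in Lemma 4.1 therefore exists, and the lemma proves (a).

(b) The set $\mathcal S_q$ is relatively closed in $\Omega$, hence locally compact. A compact component would lie in a compact, relatively open subset $X$ of $\mathcal S_q$. Choose $\chi=1$ near $X$, with support disjoint from $\mathcal S_q\setminus X$. Then $s\nabla\chi\in L^q$, and (a) gives a contradiction. ∎

*Example: Parallel fibers.* Let $s=\psi(x_1)\varphi(x_2)\operatorname{diag}(1,0)$, with $\psi\ge0$ smooth and $\varphi\ge0$. This field is locally optimal by the triangle inequality, since finite divergence-free measures have integral zero. Its load is $(-\psi'\varphi,0)$.

Taking $\varphi$ in $L^q$ and in no better space shows that the exponent in Theorem 4.2(a) cannot be improved. Taking $\psi=1$ and $\varphi$ an arbitrary measure shows that concentrations can cross an unloaded region from boundary to boundary. Thus the hypothesis on $s\nabla\chi$ is needed.

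### 4.4 The free sheet

**Theorem 4.3 (Summability in the plane).** *Let $f\in L^q(\mathbb R^2)$ have compact support. Then every solution $s_0$ of $(\mathcal P)$ on $\mathbb R^2$ lies in $L^q_{\rm loc}$.*

**Proof.** Assume $f\ne0$. A cutoff argument shows that $\int f\cdot w=e(w):\int ds_0$ for affine $w$. Put
$$\Delta=Z-N\Big(\int ds_0\Big)\ge0.$$

If $\Delta=0$, strict convexity gives $s_0=\sigma_0\mu$ with $\sigma_0\ne0$ constant and $\mu\ge0$. Choose the first axis along an eigenvector of $\sigma_0$ with nonzero eigenvalue. Then $\partial_1\mu$ is a compactly supported $L^q$ function. Since $\mu$ is finite, it is the primitive of this function from $x_1=-\infty$, and the claim follows.

Now let $\Delta>0$. Fix an open ball $B\supset\operatorname{supp}f$ and a smooth symmetric field $\Xi_0$ supported in $B$. Below, $C$ may depend on $f$ and $B$, but not on $\Xi_0$.

*Step 1: Periodic approximation.* Periodize $s_0$ on a square torus of side $\Lambda$, and mollify at radius $1/\Lambda$. The result $s_1$ has $\int N(s_1)\le Z$. Denote its load by $f_1$.

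Given $\eta>0$, take $\Lambda\ge1/\eta$ so large that every periodic field with load $f_1$ has cost at least $Z-\eta^2$. This is possible, since otherwise a local weak* limit would contradict the definition of $Z$.

Solve (2) with $\lambda=0$, $k=1$, $\Xi=\eta\Xi_0$ and $V=\kappa|s|^2/2$. Choose $\varepsilon$ and then $\kappa$ so that
$$\int F(x,s_1)\le Z+\eta^2,\qquad \delta:=\varepsilon+\kappa\|h\|_\infty\le\eta\Lambda^{-2}.$$
As $\eta\to0$, (3) gives a bound on $\int|s|$, and also (17). It remains to bound $\int_Bh^q$.

Since $\|u\|_\infty\le C\Lambda$, (15) and (16) give $\int h^q\le C\Lambda^2(Y+1)$. Hence
$$\int h^q(\theta^2+\delta)\le C\eta(Y+1).\tag{19}$$

*Step 2: The stress is not nearly constant on $B$.* Let $\bar\sigma$ be the mean of $\sigma$ on $B$. We have $\int f_1\cdot u=\int s:e(u)\ge Z-o(1)$. The work of $f_1$ on an affine field with strain $E^{-1}\bar\sigma$ is at most $Z-\Delta$. Korn's inequality on $B$ and (5) therefore give
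$$\int_BN(\sigma-\bar\sigma)^2\ge c.\tag{20}$$

*Step 3: A test displacement.* Let $\Gamma(z)=e^{-|z|}/(2\pi|z|)$, which has integral one. Put $b=1-\sigma:E^{-1}(\Gamma*\sigma)$. Then $b\le2$ and
$$2b(x)\ge\int_{\mathbb R^2}\Gamma(x-y)N(\sigma(y)-\sigma(x))^2\,dy.$$
For every $x$, we have $\int_B\Gamma(x-y)\,dy\le C\inf_{y\in B}\Gamma(x-y)$. Apply this and (20) to each periodic copy of $B$. If $\mathcal B$ is their union, we obtain
$$1_{\mathcal B}+\Gamma*1_{\mathcal B}\le Cb.\tag{21}$$

Take $w=u-\Gamma*u$. The Laplacian of $u$ is $2\operatorname{div}e(u)^D$, where $D$ again denotes the trace-free part. Differentiating circular means therefore gives
$$w(x)=-2\int\Gamma(z)\,e(u)^D(x+z)\frac z{|z|}\,dz.$$
Constant strains contribute nothing to this integral. By (5) and (21), for small $\eta$,
$$|w|^2\le C(b+\delta),\qquad \sigma:e(w)\ge\tfrac12b-\theta^2-C\delta.$$
Put $\mathcal I_b=\int h^qb$. Then (15) and (19) give $\mathcal I_b\le C(Y+\eta)$, while (21) gives
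$$Y\le C\mathcal I_b^{1-2/q}+o(\mathcal I_b).$$
Hence $\limsup\int_Bh^q\le C$. By (17) and duality, $s_0\in L^q(B)$. ∎

### 4.5 Stochastic loads

Let finitely many loads occur with probabilities $\rho_\ell$, and let the objective be the expected compliance. Absorb the factor $\sqrt{\rho_\ell}$ into the $\ell$th load. The problem then becomes $(\mathcal P)$ for tuples $s=(s^\ell)$ and $f=(f^\ell)$, with $N(s)^2=\sum_\ell N(s^\ell)^2$. Now $\|f\|_2^2$ is the expected squared $L^2$ norm of the load.

**Theorem 4.4 (Random loads).** *For $q=2$, Theorems 4.1 and 4.2 hold for this problem. The constants do not depend on the number of loads or their probabilities.*

**Proof.** All products below are summed over $\ell$. Put
$$U=2(1+\nu)\operatorname{div}\sigma^D,\qquad W=\tfrac12\nabla N(\sigma)^2-\sigma U.$$
For each load, direct differentiation gives $\sum_j\partial_j^2(E^{-1}\sigma)-e(U)=(\operatorname{div}P)I$. Consequently,
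$$\operatorname{div}(hW)=h\mathcal G+f\cdot U+S\operatorname{div}P.\tag{22}$$
Moreover,
$$W\cdot\frac{\nabla h}{h}=\theta^2\frac{|\nabla h|^2}{h^2}+U\cdot\Big(\operatorname{div}\sigma+\frac fh\Big),$$
and
$$U\cdot\operatorname{div}\sigma\ge-\frac{1+\nu}{8}|\nabla T|^2\ge-\frac{1+\nu}{4(1-\nu)}\mathcal G\ge-\frac34\mathcal G.$$

Multiply (22) by $kh$, integrate, and use (8) for each load. Since $\nabla(hS)=h(2\nabla S-h\nabla T)$, the term containing $\kappa$ is at least $-C\kappa h^3(\mathcal G+\phi^2)$. Young's inequality gives (14) for $q=2$ and $\zeta=1$, and hence (15), with constants depending only on $\nu$.

The proofs of Lemmas 2.1 and 4.1 and of Theorems 4.1 and 4.2 now apply to tuples. The bound on $\|u_0\|_\infty$ is independent of their length: apply the single-load bound to $\sum_\ell c_\ell u_0^\ell$ for each unit vector $(c_\ell)$. ∎

## 5 Bounded thickness

We return to one load on $\mathbb T$. Constants in this section depend only on $\nu$ and $\mathbb T$.

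**Lemma 5.1 (Uniform bound for the perturbed design).** *There are $\delta>0$ and $M\ge1$ with the following property. If a smooth solution of (5), with $k=1$ and $\kappa=0$, has $\|f\|_{C^1}\le1$ and $\|\Xi\|_{C^2}\le\delta^2$, then $h\le M$.*

**Proof.** Normalize $\int u=0$, so that $\|u\|_\infty+\|\nabla u\|_4\le C$. We also have $|\nabla^2u|\le C(\mathcal G^{1/2}+\delta^2)$.

*Step 1: An integral bound.* For small $\delta$, (15) and (16) with $q=4$ and $w=u$ give $\|h\|_4\le C$. Then (14) gives $\int h^2\mathcal G\le C$. Apply (14) again, with $q=2$ and $\zeta=(1+|\nabla u|^2)^{1/2}$, to obtain
$$\int\zeta^2h^2\mathcal G\le C.\tag{23}$$

*Step 2: Contact points.* Put $\Phi_\pm=\log H_\pm+\delta|u|^2$ where $H_\pm>0$, and $\Phi=\log(h+|S|)+\delta|u|^2$. For $y\in\mathbb R^2$, let $x\in\mathbb R^2$ maximize
$$\Phi(x)-\tfrac12\delta^2|x-y|^2.$$
Periodicity gives $|x-y|\le C$ and $h(x)\ge c\max h$. We may assume that $h\ge\delta^{-2}$ at all such points, since otherwise the lemma follows.

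Suppose $T(x)\ge0$; the other case is symmetric. At $x$,
$$\nabla\Phi_+=\delta^2(x-y),\qquad \mathsf W:=\delta^2I-\nabla^2\Phi_+\ge0.$$
In particular, $z=\log H_+$ satisfies $|\nabla z|\le C\delta\zeta$, so $A_+\le C\delta^2\zeta^2$. By (6),
$$X_+=(1+T)a_+\nabla z+(1+\nu)h^{-1}(2\sigma^D+I)f.$$
Take the divergence, and use (7), (12) and $|\nabla h|/h\le|\nabla z|+C\mathcal G^{1/2}$. This gives
$$a_+:\nabla^2z\ge cT\mathcal G-C\delta\zeta\mathcal G^{1/2}-C\delta^2\zeta^2.$$

Choose principal axes with $d\ge0$. By (9), $(a_+)_{11}\ge c$. Since $T\ge0$ and $\theta\le\delta^2$,
$$\partial_1u_1=\tfrac12(1-\nu)T+\tfrac12(1+\nu)d-\Xi_{11}\ge c.$$
The strain is bounded, so $|\partial_1u|\ge c\zeta$. Therefore
$$a_+:\nabla^2|u|^2\ge c\zeta^2-C(\mathcal G^{1/2}+\delta^2).$$
For small $\delta$, these inequalities combine to give
$$0\le a_+:\mathsf W\le-cT\mathcal G+C\delta\zeta\mathcal G^{1/2}-c\delta\zeta^2.\tag{24}$$

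If $T\ge1/2$, the right side is at most $(C\delta^2-c\delta)\zeta^2$. Fix $\delta$ so small that this is negative. Then $T(x)<1/2$, and (10) gives $a_+\ge cI$. By (24),
$$0\le\det\mathsf W\le C\zeta^2\mathcal G.$$

*Step 3: The area formula.* Every $y\in\mathbb T$ is the image of a contact point under one of the two maps $x\mapsto x-\delta^{-2}\nabla\Phi_\pm(x)$. Their Jacobians at the respective contact points are $\delta^{-4}\det\mathsf W$. By (23),
$$|\mathbb T|\le C\int_{\{h\ge c\max h\}}\zeta^2\mathcal G\le\frac{C}{(\max h)^2}.\qquad∎$$

**Theorem 5.1 (Boundedness of optimal designs).** *Let $f$ be Lipschitz on $\mathbb T$, with mean zero. Then every solution $s_0$ of $(\mathcal P)$ is bounded, and*
$$\|s_0\|_\infty\le C\|\nabla f\|_\infty.$$

**Proof.** By homogeneity and $\|f\|_\infty\le C\|\nabla f\|_\infty$, it suffices to bound $s_0$ when $\|f\|_{W^{1,\infty}}\le1$. Fix a smooth $\Xi_0$, let $\eta$ be small, and let $s_1$ be a mollification of $s_0$.

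Take $V(s)=\psi(h(s))$, where $\psi$ is smooth and convex, vanishes on $[0,M+1]$, and has $\psi''=1$ for large arguments. For fixed $\varepsilon$, the function $F=h+V$ is uniformly convex with bounded Hessian. For $0\le t\le1$, solve (2) with $k=1$, $\lambda=0$ and data $ts_1$, $t\eta\Xi_0$.

The solutions depend continuously on $t$ in $L^2$, by uniform convexity. By the Hölder bound of Lemma 2.1, they also do so in $C^0$. At $t=0$ we have $h=\varepsilon\le M$. Whenever $\max h\le M+1$, the term $V$ is inactive, and Lemma 5.1 gives $\max h\le M$. By continuity, $h\le M$ at $t=1$.

Choose the mollification radius and $\varepsilon$ as in Lemma 4.1, with $\omega=0$ and the certificate from Theorem 4.1. The solution at $t=1$ solves (2) with $V=0$, so (3) holds with $F=h$. The derivation of (17) applies also for $\lambda=0$. It gives
$$\int\Xi_0:ds_0\le CM\|\Xi_0\|_1.$$
Since $\Xi_0$ is arbitrary, $\|s_0\|_\infty\le CM$. ∎

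For a nonzero periodic Lipschitz load, an upper thickness bound of at least $C(v/Z)\|\nabla f\|_\infty$ therefore leaves the set of optimal designs unchanged.

## 6 Concluding remarks and further research

For periodic Lipschitz loads, the formulation with measures and the formulation with a sufficiently large upper bound have the same solutions. For general supports, Theorem 4.2 shows that every component of the set where summability fails must reach the boundary of the region, a support, a singularity of the load, or infinity.

Several cases are not covered. We prove no estimate up to a free, clamped or unilateral boundary. Boundedness is proved only for periodic Lipschitz loads, and we do not know whether bounded loads suffice. The range $q<2$ is also untreated.

The equations for $h\pm\operatorname{tr}s$ use isotropy, two dimensions and a single load. It remains to decide whether all finite exponents, or boundedness, persist for stochastic loads, anisotropic materials or three-dimensional bodies.

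## References

[BoL20] K. Bołbotowski and T. Lewiński, Setting the Free Material Design problem through the methods of optimal mass distribution, arXiv:2004.11084, 2020.

[BoB01] G. Bouchitté and G. Buttazzo, Characterization of optimal shapes and masses through Monge–Kantorovich equation, *Journal of the European Mathematical Society*, 3 (2001), pp. 139–168.

[Cab97] X. Cabré, Nondivergent elliptic equations on manifolds with nonnegative curvature, *Communications on Pure and Applied Mathematics*, 50 (1997), pp. 623–665.

[DEP04] L. De Pascale, L.C. Evans, and A. Pratelli, Integral estimates for transport densities, *Bulletin of the London Mathematical Society*, 36 (2004), pp. 383–395.

[DeP04] L. De Pascale and A. Pratelli, Sharp summability for Monge transport density via interpolation, *ESAIM: Control, Optimisation and Calculus of Variations*, 10 (2004), pp. 549–552.

[Dwe19] S. Dweik, $L^{p,q}$ estimates on the transport density, arXiv:1904.00089, 2019.

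[DwS16] S. Dweik and F. Santambrogio, Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques, arXiv:1606.00705, 2016.

[EvG99] L.C. Evans and W. Gangbo, Differential equations methods for the Monge–Kantorovich mass transfer problem, *Memoirs of the American Mathematical Society*, 137 (1999), no. 653.

[Gia83] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, NJ, 1983.

[PaP02] M. Patriksson and J. Petersson, Existence and continuity of optimal solutions to some structural topology optimization problems including unilateral constraints and stochastic loads, *ZAMM*, 82 (2002), pp. 435–459.

[Pet96] J. Petersson, On stiffness maximization of variable thickness sheet with unilateral contact, *Quarterly of Applied Mathematics*, 54 (1996), pp. 541–550.

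[PeH98] J. Petersson and J. Haslinger, An approximation theory for optimum sheets in unilateral contact, *Quarterly of Applied Mathematics*, 56 (1998), pp. 309–325.

[PiS72] L.C. Piccinini and S. Spagnolo, On the Hölder continuity of solutions of second order elliptic equations in two variables, *Annali della Scuola Normale Superiore di Pisa*, 26 (1972), pp. 391–402.

[RoT73] M.P. Rossow and J.E. Taylor, A finite element method for the optimal design of variable thickness sheets, *AIAA Journal*, 11 (1973), pp. 1566–1568.

[San09] F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, *Calculus of Variations and Partial Differential Equations*, 36 (2009), pp. 343–354.

[Wid71] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Mathematica*, 5 (1971), pp. 299–308.
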